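# A Short Competitive Analysis of Cost-Sensitive Hybrid PRM Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hsu, Sánchez-Ante, and Sun proved that their adaptive hybrid sampler for probabilistic roadmap (PRM) planning is competitive against its best component sampler. Their proof simulates the sampler by an equal-cost process and then invokes a multi-armed bandit theorem. This paper gives a direct proof of a few lines, whose only analytic tool is the inequality $1+u\le e^u$. It needs no simulation, no bandit theorem, and no second-moment estimate. The setting is the original one: rewards lie in $[0,1]$ and are unaffected by earlier milestones, average costs are known, and samplers are compared at equal expected cost. The proof gives the original bound with the constant $e-1$ lowered to $1$.**

***Index Terms*— motion planning, probabilistic roadmap planners, competitive analysis, multi-armed bandits.**

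## I. INTRODUCTION

A PRM planner represents the free configuration space of a robot by a graph whose nodes, the *milestones*, are drawn at random. Many samplers are available for drawing them. The samplers differ in cost, and which one is best depends on the environment.

Hsu, Sánchez-Ante, and Sun [5] proposed to make this choice on-line. Their adaptive hybrid sampler $S_{\rm ada}$ combines $K$ component samplers, rewards a component when it produces a useful milestone, and shifts computation toward the components that earn the most. Their main theorem states that, for every exploration parameter $\gamma\in(0,1]$,

$$
\hat R-R\le (e-1)\gamma\hat R+\frac{K\ln K}{\gamma}. \tag{1}
$$

Here $R$ and $\hat R$ are the expected total rewards of $S_{\rm ada}$ and of its best component at the same expected cost. Rewards lie in $[0,1]$ and are assumed to be unaffected by earlier milestones, and the average costs are taken as known.

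The proof in [5] has three parts. It builds modified samplers with equal expected costs, applies the theorem of Auer et al. [3] on the Exp3 bandit algorithm, and sums a geometric series to identify the modified process with $S_{\rm ada}$. Most of the work lies in the cited theorem.

We replace all three parts, including the proof of the bandit theorem, by two observations. First, the logarithm of the sampler's total weight grows by at most a fixed multiple of the reward *actually collected*, in every step and with no error term. Second, the expected logarithm of a component's weight is proportional to the reward that this component would earn alone at the same cost. Since no weight exceeds the total, (1) follows.

Section II discusses earlier analyses. Section III describes the sampler and makes the comparison precise. Section IV contains the proof, and Section V closes with what remains open.

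## II. RELATED WORK

With equal costs, $S_{\rm ada}$ is Exp3 and (1) is Theorem 3.1 of [3]. We take from that work the plan of bounding the logarithm of the total weight from above and below. The upper bound in [3] uses $e^z\le 1+z+(e-2)z^2$ for $z\le1$. The quadratic term is bounded by the reward estimates of all $K$ arms, carried through the summation, and finally compared with $K$ times the reward of the best arm. These steps disappear here.

The usual modern presentations, such as [4, Sec. 3.1], treat a version of Exp3 that updates with losses and omits uniform exploration. They also bound a second moment. Since they concern another algorithm and give bounds in terms of the number of steps, they do not yield (1).

The closest work in technique is that of Audibert and Bubeck [2]; see also [1]. As we recall it, their analysis of the reward-based algorithm already uses the exploration term to offset the second-order term, and reaches the coefficient $\gamma$ for equal costs. We claim no priority for that constant or for that general idea. They also study a logarithmic reward estimate [2, Thm. 21], which for suitable parameters replaces the update factor $e^z$ by $1/(1-z)$. Our key step can be read as a comparison of these two factors, with the algorithm left unchanged. Related rational bounds appear for losses in the analysis of implicit exploration [6] and in [8, Prop. A.4].

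Adversarial bandits with costs are studied in [7], where cost enters the weight update instead of the selection probabilities. The insight that the selection rule of $S_{\rm ada}$ neutralizes unequal costs belongs to [5], and we express it as a single identity. Our contribution is the short proof, which uses none of the results above.

## III. OVERVIEW OF ADAPTIVE HYBRID SAMPLING

### A. Choosing and updating component samplers

Fix component samplers $S_1,\dots,S_K$ with average costs $c_1,\dots,c_K>0$, and fix $\gamma\in(0,1]$. Write $\eta=\gamma/K$. The hybrid sampler keeps weights $w_1,\dots,w_K$, all initially $1$, with sum $W$. In a step, it computes

$$
p_j^*=(1-\gamma)\frac{w_j}{W}+\eta,\qquad
p_j=\frac{p_j^*/c_j}{Z},\qquad\text{where } Z=\sum_{k=1}^K \frac{p_k^*}{c_k}. \tag{2}
$$

Both $p^*$ and $p$ are probability vectors. The sampler draws an index $i$ from $p$, runs $S_i$, and receives a reward $x\in[0,1]$. It then updates

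$$
w_j\leftarrow w_j\,e^{\eta x_j'},\qquad\text{where } x_i'=x/p_i^*\ \text{ and }\ x_j'=0\text{ for } j\ne i. \tag{3}
$$

We write $W(t)$, $x_j'(t)$, and so on when the step $t$ matters.

We consider steps $t=1,\dots,T$. To accommodate budgets, we allow a step to be *idle*, with no cost, no reward, and all $x_j'=0$. Whether a step is idle or *active* is decided before $i$ is drawn, by any rule based on the past, possibly randomized. Stopping means idling in all remaining steps.

Let $H_t$ be the history up to and including this decision in step $t$. Given $H_t$ and that $S_j$ is run, the cost has mean $c_j$ and the reward has mean $\mu_j(t)$. The assumption of [5], that milestones do not affect later rewards, means that the numbers $\mu_j(t)\in[0,1]$ are fixed in advance. They are otherwise arbitrary, so every fixed table of rewards is allowed.

### B. Comparing samplers at equal cost

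Let $b(t)$ be the expected cost of step $t$ given $H_t$. It is $0$ in an idle step. In an active step, (2) gives

$$
b(t)=\sum_{k=1}^K p_kc_k=\frac1Z,\qquad\text{and hence}\qquad \frac{p_j}{p_j^*}=\frac{b(t)}{c_j}. \tag{4}
$$

The same expenditure buys $b(t)/c_j$ runs of $S_j$ on average. So the expected total reward of $S_j$ at the same cost as $S_{\rm ada}$, and the best such reward, are

$$
R_j=\mathbf E\sum_{t=1}^T\frac{b(t)}{c_j}\,\mu_j(t),\qquad \hat R=\max_j R_j. \tag{5}
$$

This covers the comparison made in [5]. There one fixes $C\ge\max_j 1/c_j$. In each step, the hybrid runs $S_j$ with probability $p_j^*/(Cc_j)$, while the $j$th competitor runs $S_j$ with probability $1/(Cc_j)$. In our terms, each step is active with probability $Z/C$. Then $\mathbf E\,b(t)=1/C$, so $R_j=\sum_t\mu_j(t)/(Cc_j)$, which is exactly the expected reward of that competitor.

Two other cases are familiar. With equal costs and no idling, $R_j=\sum_t\mu_j(t)$, as in [3]. With constant means $\mu_j$ and expected total cost $B$, we have $R_j=B\mu_j/c_j$.

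## IV. ANALYSIS

We first bound the growth of the total weight. Suppose that $S_i$ is run and receives reward $x$, and put $z=\eta x/p_i^*\ge0$. Only $w_i$ changes, so the new total is $W^+=W+w_i(e^z-1)$. By (2) and $x\le1$,

$$
(1-\gamma)\frac{w_i}{W}=p_i^*-\eta\le p_i^*-\eta x=p_i^*(1-z).
$$

Therefore

$$
(1-\gamma)\ln\frac{W^+}{W}
\;\le\;(1-\gamma)\frac{w_i}{W}(e^z-1)
\;\le\; p_i^*(1-z)(e^z-1)
\;\le\; p_i^*z\;=\;\eta x. \tag{6}
$$

The first inequality is $\ln(1+u)\le u$, and the last is $(1-z)e^z\le1$.

Let $X$ be the total reward collected, so that $R=\mathbf E X$. Sum (6) over the active steps. The total weight starts at $K$ and ends no smaller than $w_j(T+1)=\exp\big(\eta\sum_t x_j'(t)\big)$. After division by $\eta$, we have, for every $j$ and on every run,

$$
X\ge(1-\gamma)\left(\sum_{t=1}^T x_j'(t)-\frac{K\ln K}{\gamma}\right). \tag{7}
$$

It remains to take expectations. In an active step, (3) and (4) give

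$$
\mathbf E\big[x_j'(t)\mid H_t\big]=\frac{p_j}{p_j^*}\,\mu_j(t)=\frac{b(t)}{c_j}\,\mu_j(t).
$$

In an idle step, the first and last expressions are both $0$. So the sum in (7) has expectation $R_j$. Taking $j$ to be the best component yields

$$
R\ge(1-\gamma)\left(\hat R-\frac{K\ln K}{\gamma}\right). \tag{8}
$$

Rearranging, and using $\hat R\ge0$, we have proved the following.

**Theorem 1:** *Let $S_{\rm ada}$ combine $K\ge1$ component samplers with parameter $\gamma\in(0,1]$, using their true average costs. Assume, as in Section III, that rewards lie in $[0,1]$ and that their means are unaffected by the history. Let $R$ be the expected total reward of $S_{\rm ada}$, and let $\hat R$ be that of the best component at equal cost, as in (5). Then, for every number of steps and every idling rule,*

$$
\hat R-R\;\le\;\gamma\hat R+(1-\gamma)\frac{K\ln K}{\gamma}\;\le\;(e-1)\gamma\hat R+\frac{K\ln K}{\gamma}.
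$$

The slack in the additive term also pays for a strict budget. Suppose that $K\ge2$, that each run of $S_j$ costs exactly $c_j$ and has constant mean reward $\mu_j$, and that only runs completed within a budget $B>0$ count. Alone, $S_j$ earns $\lfloor B/c_j\rfloor\mu_j$ on average. Keep $S_{\rm ada}$ active until its total cost is at least $B$, which takes at most $T=\lceil B/\min_j c_j\rceil$ steps. Then $R_j\ge B\mu_j/c_j\ge\lfloor B/c_j\rfloor\mu_j$. Only the last run can exceed the budget, and discarding it loses a reward of at most $1\le K\ln K$. By (8), the expected reward earned within the budget is at least

$$
(1-\gamma)\max_j\lfloor B/c_j\rfloor\mu_j-\frac{K\ln K}{\gamma}.
$$

Thus (1) holds for this comparison as well.

Finally, the coefficient $1$ of $\gamma\hat R$ cannot be lowered to a smaller constant valid for all $K$. Take equal costs and no idling, and let $S_1$ always earn $1$ while the other components earn $0$. Then $\hat R=T$, and $p_1\le1-\gamma+\gamma/K$ in every step. Hence $\hat R-R\ge(1-1/K)\gamma\hat R$ for all $T$, whereas the additive term in the theorem does not grow with $T$.

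## V. CONCLUSION AND FUTURE WORK

The competitive guarantee for cost-sensitive hybrid sampling follows from the one-step inequality (6) and the cost identity (4). Setting all costs equal gives an equally short proof of the Exp3 bound of [3].

Two limitations of the original analysis remain. The implementation in [5] estimates each $c_j$ from the most recent run, whereas both proofs use the true averages. Also, in a real roadmap, milestones do affect later rewards. The argument of Section IV is unchanged if $\mu_j(t)$ depends on $H_t$, but (5) then evaluates $S_j$ on the roadmap built by the hybrid sampler. A comparison with the roadmap that $S_j$ would have built alone appears to require geometric information about the free space.
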